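# A Strict Hierarchy in Head Dimension for Deep Multi-Head Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximation rates for a single attention head are governed by the rank of the pairwise coupling in the target. It has remained unclear whether this dependence survives in deep networks, which can combine many narrow heads with feed-forward layers. We prove that it does, and we locate the threshold exactly. For every $m\ge2$, consider one softmax head of dimension $m$ and large inverse temperature $\lambda$, acting on sequences of length $\tau$. We show that a Transformer of depth $L$, head dimension $m-1$ and weights polynomial in $\lambda$ needs $\tau^{\Omega(1/L)}$ heads or hidden neurons to approximate this target appreciably better than the zero function does. The error is averaged over positions and maximized over inputs. The bound is unconditional and holds at every fixed depth, with or without masks. It allows arbitrary position encodings, normalization, linear recurrent layers, and an embedding large enough to store the whole sequence. Consequently, the approximation spaces of deep Transformers increase strictly with the head dimension, and the rank of a bilinear coupling determines exactly which of them contain it.

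## 1 Introduction

The Transformer [15] is the standard architecture for sequence modeling. Its approximation budget has several parts: the depth, the number of heads, the size of the feed-forward networks, and the dimension $m_h$ of the queries and keys. In practice the first three grow with the model, while $m_h$ stays almost fixed. In this work we ask whether the rest of the budget can make up for a small head dimension.

Jiang and Li [9] studied the role of $m_h$ through Jackson-type estimates. They write a target in terms of a pairwise coupling $\rho$, and bound the error of one layer with one head using the singular values of $\rho$. They conclude that Transformers favor low-rank couplings, and leave several heads and greater depth for future work. Two steps separate their result from a characterization of the architecture. One needs a converse, stating that efficient approximation forces low rank. One also needs this converse for deep networks, which may process their inputs in ways unrelated to the given coupling. Amsel, Yehudai and Bruna [1] met the same difficulty for nearest-neighbor search, and conjectured that depth cannot replace rank on long sequences.

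We prove such a converse at every fixed depth. Our contributions are the following.

1. We show that a single head of dimension $m$ cannot be approximated by a deep Transformer with heads of dimension $m-1$, unless the size of that Transformer is polynomial in the sequence length (Theorem 4.2). The loss of one dimension suffices, for every $m\ge2$.
2. We deduce matching direct and inverse theorems. A sharp attention target with coupling $q^\top Wk$ is efficiently approximable with head dimension $m_h$ if and only if $\operatorname{rank}W\le m_h$ (Theorem 4.3).
3. We show that linear recurrences, convolutions and linear attention do not remove the obstruction, and we obtain a worst-case form of the conjecture of [1] (Section 5).

## 2 Related work

We begin with upper bounds. Yun et al. [18] proved universal approximation for deep Transformers with heads of dimension one, and Kajitsuka and Sato [10] did so with a single low-rank attention layer. The size of these networks grows rapidly with the sequence length. Jiang and Li [9] obtained rates in $m_h$ for one head. Yu et al. [16] proved upper and lower bounds in the number of heads for one layer, and later separated one layer from two [17].

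The limitations of low-rank attention were studied by Bhojanapalli et al. [2] and by Sanford, Hsu and Telgarsky [14]. The closest work to ours is [1]. It shows that one layer of low-rank heads needs very many heads to approximate the nearest-neighbor map, which one full-rank head represents. It also shows that a second layer removes this obstruction for two context points, and it leaves long contexts as a conjecture.

Lower bounds for several layers are scarce. Hahn [8] treated hard attention by restricting inputs. Chen, Peng and Wu [4] proved a polynomial bound for causally masked Transformers. Their bound concerns the product of head count, dimension and precision, so it does not distinguish many narrow heads from one wide head. They also show that such bounds for unmasked models with arbitrary feed-forward maps would imply new circuit lower bounds. We avoid this barrier because our tokens are real numbers and we count the neurons used to read them. In this respect our setting resembles Mulmuley's parallel model without bit operations [12].

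Our proof borrows the layer-by-layer restriction method [7, 8], cell sampling from data structure lower bounds [13], the sunflower lemma [6], and the conflict lists of Clarkson and Shor [5]. The new ingredient is an algebraic obstruction that detects the exact head dimension, even when all tokens cooperate (Lemma A.4).

## 3 Head dimension as an approximation problem

**Direct and inverse theorems.** A Jackson-type theorem says that targets with a certain structure can be approximated efficiently. A Bernstein-type theorem says that efficient approximation implies this structure. For polynomials the structure is smoothness, and for linear RNNs it is decaying memory [11]. We seek both directions for the rank of a coupling.

**The targets.** Let $[\tau]=\{1,\dots,\tau\}$. An input $\boldsymbol x$ consists of tokens
$$x(s)=(q(s),k(s),v(s))\in[-1,1]^m\times[-1,1]^m\times[-1,1],\qquad s\in[\tau].$$
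For $W\in\mathbb R^{m\times m}$ and $\lambda>0$, define
$$H^{W,\lambda}_t(\boldsymbol x)=\sum_{s=1}^\tau\sigma\big[\lambda\, q(t)^\top Wk(\cdot)\big](s)\,v(s),\tag{1}$$
where $\sigma$ is the softmax. This is the target form of [9] with a bilinear coupling and linear pointwise components. We write $\boldsymbol H^{m,\lambda}$ when $W$ is the identity. The error is
$$\|\boldsymbol H-\hat{\boldsymbol H}\|=\sup_{\boldsymbol x}\frac1\tau\sum_{t=1}^\tau|H_t(\boldsymbol x)-\hat H_t(\boldsymbol x)|.$$
The zero function approximates (1) with error $1$.

**The Transformer hypothesis space.** Since our main result is a lower bound, we use a generous model. The state is a matrix $h\in\mathbb R^{n\times\tau}$. Every affine map below may act on the *entire* state, and has coefficients bounded by $\Lambda$. We require $n\le\Lambda$.

The initial state is affine in $\boldsymbol x$, and the outputs $\hat H_t$ are affine in the final state. Between them are $L$ sublayers of the form
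$$h\longmapsto V_0(h)+\sum_j a_j(h)V_j(h).\tag{2}$$
The maps $V_j$ are affine. The scalar *units* $a_j$ of a sublayer are of one of four kinds.

- **Attention.** There are at most $P$ heads. Head $b$ has affine maps $Q_{b,t}$ and $K_{b,s}$ into $\mathbb R^{m_h}$, for $t,s\in[\tau]$. Its units are the weights $\sigma[Q_{b,t}(h)^\top K_{b,\cdot}(h)](s)$. The softmax runs over any fixed nonempty set of positions, which may depend on $b$ and $t$.
- **Feed-forward.** There are at most $P\tau$ units $\varphi(U_j(h))$, with $U_j$ affine.
- **Normalization.** There are at most $P\tau$ units $(\epsilon_j+|U_j(h)|^2)^{-1/2}$, with $U_j$ affine into $\mathbb R^n$ and $\epsilon_j\ge1/\Lambda$.
- **Product.** There are at most $\Lambda$ affine units $U_j(h)$.

The activation $\varphi$ is fixed and Lipschitz. We assume that for each real $a$, the function $e\mapsto\varphi(a(1+e))$ extends holomorphically from $(-1/2,1/2)$ to the disc $|e|<1/2$, with modulus at most $C_\varphi(1+|a|)$. This holds for ReLU, GELU, SiLU, tanh and the sigmoid.

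We denote this hypothesis space by $\mathcal H(L,P,m_h,\Lambda)$. A standard block with $P$ heads and $P$ hidden neurons uses at most four sublayers. The model includes residual connections, gating, causal masks, and additive or rotary position encodings. The value and embedding dimensions are limited only by $\Lambda$.

## 4 Approximation results

We first record two upper bounds. We then state the main lower bound and use it to compare approximation spaces. All proofs are in Appendix A.

**Proposition 4.1.** *If $\lambda\ge4m\tau$, then $\boldsymbol H^{m,\lambda}$ belongs to both $\mathcal H(1,1,m,\lambda)$ and $\mathcal H(2,\tau,1,\lambda)$.*

Thus one head of dimension $m$ suffices, and so do $\tau$ heads of dimension one.

### 4.1 The lower bound

As soon as the head dimension falls below $m$, polynomial growth in $\tau$ is unavoidable.

**Theorem 4.2 (Lower bound below the rank).** *Fix $L\ge1$, $A\ge1$ and $\varepsilon\in(0,1)$. There is a constant $C=C(L,A,\varepsilon,\varphi)$ with the following property. If $m\ge2$, $P\ge1$,*
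$$\tau\ge(Cm^2P)^{12(3L+1)}\qquad\text{and}\qquad\lambda\ge\tau^{Cm^3},$$
*then*
$$\inf_{\hat{\boldsymbol H}\in\mathcal H(L,P,m-1,\lambda^A)}\|\boldsymbol H^{m,\lambda}-\hat{\boldsymbol H}\|\ge1-\varepsilon.$$

In other words, any error below $1-\varepsilon$ requires
$$P>\frac{\tau^{1/(36L+12)}}{Cm^2}.$$

For fixed $m$, we may take $\lambda$ polynomial in $\tau$, so that the weights of the target have $O(\log\tau)$ bits. The approximating network may use weights of size $\lambda^A$, which are far larger. It may also copy the whole sequence into each token. The obstruction is therefore not a shortage of precision or of communication between tokens.

The proof uses one list of keys and values, which does not depend on the network. Only the queries vary. The list occupies the beginning of the sequence, so the theorem also holds for the causally masked version of (1).

### 4.2 Approximation spaces

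Fix a function $\lambda=\lambda(\tau)$ with $\log\lambda/\log\tau\to\infty$, for example $\lambda=\tau^{\log\tau}$. We now regard a target as a family indexed by $\tau$. Let $\mathcal C^{(r)}$ consist of the families that are approximated, with error tending to zero, by networks in
$$\mathcal H(L,\tau^{o(1)},r,\lambda^A)$$
for some constants $L$ and $A$.

**Theorem 4.3 (Direct and inverse theorem).** *For every fixed matrix $W$ and every $r\ge1$,*
$$\boldsymbol H^{W,\lambda}\in\mathcal C^{(r)}\quad\Longleftrightarrow\quad\operatorname{rank}W\le r.$$
*If $\operatorname{rank}W>r$, the errors of every such sequence of networks have lower limit at least $1$. In particular,*
$$\mathcal C^{(1)}\subsetneq\mathcal C^{(2)}\subsetneq\mathcal C^{(3)}\subsetneq\cdots.$$

For sharp attention, the relevant complexity measure is therefore the rank itself. A nonzero singular value cannot be neglected, however small it is.

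**Idea of the proof.** A head of dimension $m$ can locate a point among ordered hyperplanes in $\mathbb R^{m-1}$. We arrange the hyperplanes in nested thin clusters, indexed by words of length $3L+1$, and give them alternating labels.

We then pass through the network. At each sublayer we move most queries into smaller clusters and freeze the others, so that the state remains very close to a polynomial of bounded degree. At the end, such a polynomial cannot follow the alternating labels.

The restriction could fail if differences of attention scores vanished along most of the hyperplanes. There are too many such differences to exclude this by counting. A sampling argument shows that, for a typical query, many of them would be combinations of the same few functions. Our hyperplanes have the form
$$\eta=c^{m-1}+u_{m-2}c^{m-2}+\dots+u_1c,$$
up to an affine change of coordinates, and are indexed by $c$. For fixed $u$, the powers $1,c,\dots,c^{m-2}$ are linearly independent over the polynomials in the right-hand side. This independence is what heads of dimension $m-1$ cannot overcome.

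## 5 Comparison with recurrent layers and nearest-neighbor search

### 5.1 Recurrence and temporal mixing

Jiang and Li [9] found that linear RNNs and Transformers suit different temporal structures. One might hope that combining them makes up for a small head dimension. It does not.

**Proposition 5.1.** *Theorems 4.2 and 4.3 remain valid if the network may also contain linear recurrent or convolutional layers with kernel entries bounded by $\Lambda$, and unnormalized linear attention layers with at most $\Lambda$ heads of dimension at most $\Lambda$. Each added layer counts as at most two sublayers.*

### 5.2 Nearest-neighbor search

In the task of [1], the input contains target points and source points on a unit sphere. Each source position must return the nearest target point.

**Proposition 5.2.** *Fix $L$ and $A$. Let $m\ge2$, $\tau\ge(Cm^2P)^{12(3L+4)}$ and $\lambda\ge\tau^{Cm^3}$, where $C=C(L,A,\varphi)$ is large. There is a list of $N\le\tau/4$ target points on the unit sphere of $\mathbb R^{m+1}$ with the following property. For every vector-valued network in $\mathcal H(L,P,m-1,\lambda^A)$, some choice of the $\tau-N$ source points gives total Euclidean error at least $\tau/2$. This holds even if we count only sources whose nearest target wins by at least $\lambda^{-2/3}$ in inner product.*

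On these sources, one full-rank head with inverse temperature $\lambda$ has negligible error. This proves a form of the conjecture in [1] for every rank at most the ambient dimension minus two. Our form has many source points, worst-case inputs and polynomially bounded weights. It makes no claim about uniformly distributed inputs.

## 6 Conclusion

We have shown that head dimension is a separate approximation resource in deep multi-head Transformers. At fixed depth and with polynomially related weights, lowering it by one raises the required number of heads or neurons from one to a power of the sequence length. For sharp bilinear couplings, this turns the low-rank principle of [9] into an exact characterization.

Several questions remain. We have not optimized the exponent, and we do not know whether it must decrease with $L$. The hard queries depend on the network, so it would be useful to find one distribution that is hard for all networks. The case of unrestricted weights is also open.

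## Appendix A. Proofs of the theorems

### A.1 Parameters and polynomial inequalities

Put $d=m-1$, $M=3L+1$ and $\gamma=\varepsilon/(30L)$. We use the scales
$$\theta=\lambda^{-1/(2M(2M+1))},\qquad\omega=\theta^M,\qquad\kappa=\omega^2,\qquad\delta=\kappa\theta^{1/3},\qquad\alpha=\kappa\theta.$$
Thus $\alpha^M=\lambda^{-1/2}$.

The constants are chosen in the following order.

1. A degree bound $D=D(L,A,\varphi)$ is fixed in Section A.6.
2. We set $B=C_1(m^2P)^{12}$, where $C_1$ is a large even integer depending on $D$ and $\gamma$.
3. The constant $C$ is chosen last. In particular, $B^M\le\gamma\tau$ and $m,P,B,1/\gamma\le\tau$.

We write $X\lesssim Y$ if $X\le\tau^{C'm^3}Y$, where $C'$ depends only on $L,A,\varepsilon,\varphi$ and not on $C$. Since $\lambda\ge\tau^{Cm^3}$, such a factor is smaller than any fixed negative power of $\theta$ once $C$ is large. For example, $1\lesssim\theta$ is false.

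An event holds *with high probability* if it fails with probability at most $\tau^{-20}$. We never intersect more than $\tau^{15}$ such events. A random point of a cube is *spread* if its density with respect to the uniform distribution is at most $2$.

For a polynomial $p$, let $\|p\|$ be its maximum modulus on the cube $[-1,1]^\nu$. We use two standard facts for degree at most $D$ and $\nu\le\tau^2$.

**(P1)** The inequalities of Markov and Chebyshev give $|p|+|\nabla p|\lesssim\|p\|$ on $[-3,3]^\nu$. If $p$ is expanded in powers of one variable, its coefficient polynomials have norm $\lesssim\|p\|$. These statements also hold for univariate polynomials of degree at most $(d+2)D$. Such polynomials further satisfy $\|p_1p_2\|\gtrsim\|p_1\|\|p_2\|$.

**(P2)** The Brudnyi–Ganzburg inequality [3] gives $\|p\|\le(4\nu/\mu)^D\sup_S|p|$ for every subset $S$ of the cube with relative measure $\mu>0$. Apply this to a sublevel set of $|p|$. It follows that $|p(Z)|\gtrsim\|p\|$ with high probability whenever $Z$ is spread.

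### A.2 The hard inputs

A *digit* is an element of $\{1/B,2/B,\dots,1\}$. For $u\in[-1,1]^{d-1}$, a digit $c$ and a word $\mathbf c=(c_1,\dots,c_\ell)$, define
$$g_c(u)=\frac1{6d}\Big(c^d+\sum_{a=1}^{d-1}(2+u_a)c^a\Big),\qquad G_{\mathbf c}(u)=\sum_{j=1}^\ell\alpha^{j-1}g_{c_j}(u).$$
When $d=1$, the variable $u$ is absent. We have $0<g_c<1/2$, and $g_c$ increases by at least $1/(6dB)$ from one digit to the next.

Let $N=B^M$. List the functions $G_{\mathbf c}$ for words of length $M$ in lexicographic order, as $G_1,\dots,G_N$.

**Lemma A.1.** *There are keys and values, all zero after position $N$, with the following property. If $q(t)=(u,G_p(u),1)$, then $q(t)^\top k(p)$ exceeds every other score by at least $\lambda^{-1/2}$, and*
$$|H_t^{m,\lambda}(\boldsymbol x)-(-1)^p|\le1/\lambda.$$

*Proof.* If two words first differ at place $j$, their functions differ by at least $\alpha^{j-1}(1/(6dB)-\alpha)$, in the lexicographic direction. Hence $G_{p+1}-G_p\ge\Delta_0:=\alpha^{M-1}/(12dB)$.

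For $p\le N$, set $v(p)=(-1)^p$ and define $k(p)$ by
$$(u,\eta,1)^\top k(p)=\frac1{2N}\Big(1+\sum_{p'<p}\big(\eta-G_{p'}(u)-\Delta_0/2\big)\Big).$$
All entries of $k(p)$ lie in $[-1,1]$. At $\eta=G_p(u)$, the summand is at least $\Delta_0/2$ for $p'<p$, and at most $-\Delta_0/2$ for $p'\ge p$. So key $p$ beats all other keys, including the zero keys, by at least $\Delta_0/(4N)\ge\alpha^M$. The softmax error is at most $2\tau e^{-\sqrt\lambda}\le1/\lambda$. ∎

These keys and values are fixed from now on. All queries have the form $(u,\eta,1)$.

**Cells and boxes.** A *cell of level $\ell$* is a set of queries parametrized by
$$u=u^*+\theta^\ell\xi,\qquad\eta=G_{\mathbf c}(u)+\alpha^\ell\zeta,\qquad(\xi,\zeta)\in[-1,1]^{d-1}\times[-1,1],$$
where $\mathbf c$ has length $\ell$. The cell of level zero has $u^*=0$ and the empty word.

A digit $c$ and a center $\xi^*\in[-1+\theta,1-\theta]^{d-1}$ determine a *child* cell, through
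$$\xi=\xi^*+\theta\xi',\qquad\zeta=g_c(u)+\alpha\zeta'.$$
The child has level $\ell+1$ and is contained in its parent.

A *box of level $\ell$* is a set of inputs in which each *active* token ranges over its own cell of level $\ell$, and every other token is frozen at a fixed value. We identify the box with the cube of coordinates $(\xi_i,\zeta_i)$ of its active tokens. Passing to a smaller box is an affine substitution, so it does not increase degrees. A *vertical line* of token $i$ is a line on which only $\zeta_i$ varies.

### A.3 The order of a polynomial along a hyperplane

Fix a box of level $\ell<M$. All polynomials on it have degree at most $D$. For an active token $i$ and a digit $c$, define the affine function
$$\psi_{i,c}=\zeta_i-g_c(u_i^*+\theta^\ell\xi_i).$$
Every polynomial has a unique expansion $w=\sum_a\psi_{i,c}^aw_a$ in which the $w_a$ do not involve $\zeta_i$. Put
$$\mu(r)=\max_ar^a\|w_a\|.$$
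The *order* of $w$ at $(i,c)$ is the least $a$ attaining $\mu(\kappa)$. It is an approximate order of vanishing along the hyperplane $\psi_{i,c}=0$.

**Lemma A.2.** *Let $w\ne0$ have order $o$ at $(i,c)$. Suppose that the coordinates other than $\zeta_i$ are spread. With high probability, the restriction of $w$ to the resulting vertical line has at most $o$ complex roots, counted with multiplicity, in the disc $|\psi_{i,c}|\le\delta$.*

*Proof.* On this line consider $p(y)=\sum_a\kappa^aw_ay^a$. Its coefficients have modulus at most $\mu(\kappa)$. By (P2), the coefficient of $y^o$ has modulus $\gtrsim\mu(\kappa)$ with high probability.

Suppose that $p$ has $o+1$ roots in $|y|\le\theta^{1/3}$. Write $p=p_1p_2$, where $p_1$ is monic and has exactly these roots. The nonleading coefficients of $p_1$ are $\lesssim\theta^{1/3}$. By long division, the coefficients of $p_2$ are $\lesssim\mu(\kappa)$. So the coefficient of $y^o$ in $p$ is $\lesssim\theta^{1/3}\mu(\kappa)$, a contradiction. ∎

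The next lemma lets us examine all pairs $(i,c)$ on a single line. Let $\mathbf 1$ have entry $1$ in every $\zeta$-coordinate and entry $0$ in every $\xi$-coordinate.

**Lemma A.3.** *Given at most $\tau^7$ polynomials, there are a point $Z^0$ in the box and a number $y\in[-1,1]$ with the following properties. Put $Z(z)=Z^0+z\mathbf 1$. Let $z_{i,c}$ be the zero of $\psi_{i,c}\circ Z$, and put $z'_{i,c}=z_{i,c}+\omega y$.*

1. *Distinct pairs satisfy $|z_{i,c}-z_{i',c'}|\gtrsim1$.*
2. *Each given polynomial satisfies $|w(Z^0)|\gtrsim\|w\|$.*
3. *If a given $w$ has order at least one at $(i,c)$, then $\beta:=\partial_{\zeta_i}w(Z(z'_{i,c}))$ is nonzero, and*
$$|w|+|\nabla w-\beta\nabla\psi_{i,c}|\lesssim\omega|\beta|\quad\text{at }Z(z'_{i,c}).$$
4. *If the order is at least two, then also*
$$|w|+|\nabla w|\lesssim\omega|\beta|\quad\text{at }Z(z_{i,c}).$$

*Moreover, every polynomial has positive order at no more than $D$ pairs $(i,c)$.*

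*Proof.* Choose $Z^0$ and $y$ uniformly and independently. Property 1 follows from the spacing of the $g_c$ when $i=i'$. When $i\ne i'$, it holds with high probability because $\zeta_i^0$ is uniform. Property 2 follows from (P2).

Suppose that the order is $o\ge1$. Since $\omega>\kappa$, the maximum defining $\mu(\omega)$ is attained at an index at least $o$, and
$$\mu(\omega)\ge(\omega/\kappa)^o\mu(\kappa).\tag{3}$$
By (P1), the polynomial $\sum_{a\ge1}a(\omega y)^{a-1}w_a$, in $y$ and the coordinates other than $\zeta_i$, has norm $\gtrsim\mu(\omega)/\omega$.

Condition on $\zeta_i^0$. Then $\beta$ is the value of this polynomial at the image of a uniform point under the shear $\zeta_j\mapsto\zeta_j+z'_{i,c}$, $j\ne i$. The shift is affine in $(\xi_i,y)$ and has modulus at most $2$. By (P1), composing with the shear changes the norm by a factor $\lesssim1$. Hence (P2) gives $|\beta|\gtrsim\mu(\omega)/\omega$ with high probability.

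At $Z(z'_{i,c})$, both $w$ and
$$\nabla w-\beta\nabla\psi_{i,c}=\sum_a\psi_{i,c}^a\nabla w_a$$
are $\lesssim\mu(\omega)$. This proves property 3.

At $Z(z_{i,c})$, we have $w=w_0$ and $\nabla w=\nabla w_0+w_1\nabla\psi_{i,c}$. Both are $\lesssim\mu(\kappa)/\kappa$. If $o\ge2$, then (3) and $\kappa=\omega^2$ give $\mu(\kappa)/\kappa\le\mu(\omega)$. This proves property 4.

For the last assertion, apply properties 1 and 3 to $w$ alone. Since $\nabla\psi_{i,c}\cdot\mathbf 1=1$, we have $|w\circ Z|\lesssim\omega|(w\circ Z)'|$ at $z'_{i,c}$, and the derivative is nonzero. So $w\circ Z$ is a nonzero polynomial with a complex root within distance $\lesssim\omega$ of $z_{i,c}$. By property 1, different pairs give different roots. ∎

### A.4 The rank obstruction

An *attention system* consists of at most $P\tau$ query vectors $Q_t$ and at most $P\tau$ key vectors $K_s$. Here $t$ and $s$ record both a head and a position. Each vector has $d$ polynomial entries of degree at most $D/2$. The *gaps* of the system are the polynomials
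$$Q_t^\top(K_s-K_{s'}).$$

Let $R$ be a set of keys. Call $(i,c)$ *exceptional* if at least one of the following holds:

- **Type I:** some gap with both keys in $R$ has order at least one at $(i,c)$;
- **Type II:** some gap has order at least two at $(i,c)$.

The following lemma is the only place where we use the bound on the head dimension.

**Lemma A.4.** *If $|R|\le\gamma^2\tau/(16dD)$, there are at most $2\gamma^2\tau B$ exceptional pairs.*

*Proof.* Put
$$T_0=d(dD+1),\quad T_1=T_0+(d+1)D,\quad\pi_0=\frac{\gamma^2}{48PdD},\quad T_2=\lceil8T_1\pi_0^{-3}\rceil,\quad T=6T_2^4.$$
Then $T=O(P^{12}d^{20})$, so our choice of $B$ gives $PD+2T\le\gamma^2B$. Suppose that the conclusion fails.

Apply Lemma A.3 to all gaps and to the first entries of all vectors $Q_t$ and $K_s-K_{s'}$. Consider the first entries of the $Q_t$, restricted to the resulting line. Discard $(i,c)$ if $z_{i,c}$ is within $2\omega$ of a root of one of these restrictions that is not identically zero. By property 1, this discards at most $P\tau D$ pairs.

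At least $\gamma^2\tau$ tokens still have $2T$ or more exceptional digits. Call these tokens *rich*. For each rich token, select $T$ remaining digits of the same type, and a witnessing gap $w_c$ for each digit.

*Step 1: sampling.* Regard a gap as a three-element set, consisting of its query, first key and second key, each tagged with its role. The sunflower lemma [6] says that more than $6(T_2-1)^3$ distinct three-element sets include $T_2$ sets whose pairwise intersections all equal a common *kernel*. The parts outside the kernel are the *petals*. If one set is repeated $T_2$ times, we regard the repetitions as a sunflower with empty petals. Thus each rich token has $T_2$ digits whose gaps form a sunflower.

Sample each tagged vector independently with probability $\pi_0$. Call a rich token *successful* if at least $T_1$ of its petals are sampled completely. Its petals are disjoint, and each is sampled with probability at least $\pi_0^3$. By Chebyshev's inequality, the token succeeds with probability at least $1/2$.

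Call a vector *marked* if it was sampled or belongs to $R$. Let $\mathcal W$ be the span of the gradients $\nabla f(Z(z))$, where $z\in\mathbb R$ and $f$ is an entry of a marked vector. Each entry contributes at most $D$ dimensions. Therefore
$$\mathbb E\dim\mathcal W\le dD(|R|+3P\tau\pi_0)\le\gamma^2\tau/8.$$
We may fix a sample with more than $2\dim\mathcal W$ successful tokens.

Let $\Pi$ be the orthogonal projection onto $\mathcal W$, and let $\iota_i$ be the inclusion of the $d$ coordinates of token $i$. Since $\sum_i\operatorname{tr}(\iota_i^\top\Pi\iota_i)=\dim\mathcal W$, some successful token $i$ has trace at most $1/2$. For this token, the map
$$\big(\iota_i^\top(I-\Pi)\iota_i\big)^{-1}\iota_i^\top(I-\Pi)$$
has norm at most $2$, annihilates $\mathcal W$, and is a left inverse of $\iota_i$.

The gradient of $\psi_{i,c}$ has entry $1$ at $\zeta_i$, entry $-\theta^\ell c^a/(6d)$ at $\xi_{i,a}$, and zeros elsewhere. After rescaling and reordering coordinates, we obtain a linear map $\Gamma$ into $\mathbb R^d$ with
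$$\Gamma\mathcal W=0,\qquad\Gamma\nabla\psi_{i,c}=(1,c,\dots,c^{d-1}),\qquad\|\Gamma\|\lesssim\theta^{-\ell}.\tag{4}$$
We keep $T_1$ digits of token $i$ whose petals were sampled.

*Step 2: a common expansion.* For these digits we can write
$$w_c=\sum_{a=0}^db_{c,a}f_a,\tag{5}$$
where the $f_a$ have degree at most $D$ and do not depend on $c$, and the $b_{c,a}$ are polynomials in the entries of marked vectors.

For a gap $w_c=Q^\top(K-K')$ of Type II, use the following table. Parenthesized superscripts denote entries. The cases with $K$ and $K'$ interchanged are symmetric.

| Kernel | $f_0$ | $b_{c,0}$ | $f_1,\dots,f_d$ |
|---|---|---|---|
| empty | $0$ | $0$ | $1$ |
| $Q$ | $0$ | $0$ | entries of $Q$ |
| $K,K'$ | $0$ | $0$ | entries of $K-K'$ |
| $Q,K,K'$ | $0$ | $0$ | the common gap |
| $Q,K$ | $Q^\top K$ | $1$ | entries of $Q$ |
| $K$ | $K^{(1)}$ | $Q^{(1)}$ | $1,K^{(2)},\dots,K^{(d)}$ |

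For Type I, both keys are marked. We use the second row if $Q$ is in the kernel, and the first row otherwise. Thus $b_{c,0}=0$ for Type I.

In all cases, replace each missing or identically zero $f_a$ with $a\ge1$ by the constant $1$, with coefficient zero.

*Step 3: an annihilating vector.* Shift the parameter of the line so that $z=\zeta_i$. Then $z_c:=z_{i,c}=g_c(u^0)$ for a fixed $u^0\in[-1,1]^{d-1}$. Write $z'_c=z'_{i,c}$, and put
$$\Phi[f](z)=\big(f(Z(z)),\,\Gamma\nabla f(Z(z))\big)\in\mathbb R^{d+1}.$$
By the chain rule, $\nabla b_{c,a}(Z(z))\in\mathcal W$. So (4) and (5) give
$$\Phi[w_c]=\sum_{a=0}^d(b_{c,a}\circ Z)\,\Phi[f_a].$$

There is a nonzero polynomial vector $\chi=(\chi_*,\chi_0,\dots,\chi_{d-1})$ of degree at most $dD$ such that
$$\chi\cdot\Phi[f_a]\equiv0\qquad(1\le a\le d).$$
Indeed, these are $d(dD+D+1)$ homogeneous linear equations in $(d+1)(dD+1)$ unknowns, and the second number is larger by one.

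On $[-1,1]$, property 2 gives $\|f_1\circ Z\|\gtrsim\|f_1\|$, and (P1) gives $|\Gamma\nabla f_1(Z(z))|\lesssim\theta^{-\ell}\|f_1\|$. The equation for $f_1$ therefore implies
$$\|\chi_*\|\lesssim\theta^{-\ell}\max_{0\le a<d}\|\chi_a\|.$$
This maximum is nonzero, and we normalize it to $1$.

Let $\Delta=\chi\cdot\Phi[f_0]$. This polynomial has degree at most $(d+1)D$, and
$$\chi\cdot\Phi[w_c]=(b_{c,0}\circ Z)\,\Delta.\tag{6}$$
If $\Delta\not\equiv0$, discard the digits for which $z_c$ is within $2\omega$ of a root of $\Delta$. At least $T_0$ digits remain.

For each of them, let $\beta$ be as in Lemma A.3. We claim that
$$|\chi\cdot\Phi[w_c]|\lesssim\theta^{-\ell}\omega|\beta|\quad\text{at }z'_c.\tag{7}$$
This is immediate if (6) vanishes identically, as it does for Type I. Otherwise the gap has Type II, and property 4 gives the same bound at $z_c$. By the two discarding steps, the polynomial (6) has no root within $2\omega$ of $z_c$. Moving to $z'_c$ thus multiplies its modulus by at most $2^{(d+2)D}$. This proves (7).

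Now combine (7), property 3 and (4), and divide by $\beta$. By (P1), we may replace $z'_c$ by $z_c$ in the result. We obtain
$$\Big|\sum_{a=0}^{d-1}\chi_a\big(g_c(u^0)\big)c^a\Big|\lesssim\theta^{-\ell}\omega\le\theta\tag{8}$$
for $T_0$ different digits.

*Step 4: independence of the powers of $c$.* The sum in (8) is a polynomial in $c$ of degree less than $T_0$. The digits are at least $1/B$ apart. By Lagrange interpolation, its coefficients are at most $T_0(2B)^{T_0}$ times the bound in (8). They are therefore $\lesssim\theta$.

Put $g(c)=6d\,g_c(u^0)$. This polynomial is monic of degree $d$, and its coefficients are nonnegative with sum at most $3d$. The polynomials
$$g(c)^jc^a,\qquad0\le j\le dD,\quad0\le a<d,$$
are monic, and have each of the degrees $0,\dots,T_0-1$ exactly once. Their coefficient matrix is unitriangular, with entries at most $(3d)^{dD}$. The entries of its inverse have modulus at most $(1+(3d)^{dD})^{T_0}\lesssim1$.

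It follows that all coefficients of $\chi_0,\dots,\chi_{d-1}$ are $\lesssim\theta$. This contradicts their normalization. ∎

### A.5 Random restrictions

Call a polynomial $w$ *stable* on a box if there is a number $w^*$ such that
$$|w-w^*|\le\theta^{1/2}|w^*|$$
throughout the box. A stable polynomial has constant sign or vanishes identically. Stability passes to smaller boxes, and a sum of nonnegative stable polynomials is stable.

**Descent.** Start from a box and fix $e\in\{1,2\}$. In an *$e$-step descent*, every active token independently receives a *depth* in $\{0,\dots,e\}$. Each depth below $e$ has probability $\gamma$. A token of depth $j$ passes $j$ times to a child cell, choosing the digit and the center uniformly each time. It then takes a uniform point of its final cell. Let $Y$ be the resulting input.

For $j<e$, let $\mathcal B_j$ be the box in which the tokens of depth $j$ are active in their final cells, and all others are frozen at $Y$. For a token $i$ of depth greater than $j$, form $\mathcal B_{j,i}$ by also making $i$ active, in the cell it occupied after $j$ steps. Let $c_{j,i}$ be the digit it chose next.

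The law of $\mathcal B_{j,i}$, given that $i$ has depth greater than $j$, equals the law of $\mathcal B_j$, given that $i$ has depth $j$. The latter event has probability $\gamma$, and the next digit is uniform and independent. Hence every nonnegative function $F$ satisfies
$$\mathbb E\sum_{i:\ \mathrm{depth}>j}F(\mathcal B_{j,i},i,c_{j,i})\le\frac1{\gamma B}\,\mathbb E\sum_{i:\ \mathrm{depth}=j}\ \sum_cF(\mathcal B_j,i,c).\tag{9}$$
Given $\mathcal B_{j,i}$ and $c_{j,i}$, the coordinates of $Y$ in this box, other than $\zeta_i$, are spread. So Lemma A.2 applies to the vertical line of $i$ through $Y$.

Say that a token $i$ of depth $e$ *disturbs* $w$ if the restriction of $w$ to this line is nonzero and has a complex root with $|\psi_{i,c}|\le\delta$. Here $c=c_{e-1,i}$, and we use the coordinates of $\mathcal B_{e-1,i}$.

**Lemma A.5.** *Fix at most $\tau^6$ polynomials. With probability at least $1-\gamma$, the following holds for each of them. Keep any set of tokens of depth $e$ that do not disturb it active in their final cells, and freeze all other tokens at $Y$. Then the polynomial is stable on the resulting box.*

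*Proof.* Suppose that $i$ does not disturb $w$, and let $(\xi'_i,\zeta'_i)$ be its final coordinates. Factoring $w$ on the vertical line gives
$$|\partial_{\zeta'_i}w(Y)|\le\frac{\alpha D}{\delta-\alpha}|w(Y)|\lesssim\theta^{2/3}|w(Y)|.$$

For the other coordinates, condition on the other tokens, on the last parent cell and digit of $i$, and on $\zeta'_i$. Then $w$ is a polynomial in the parent coordinate $\xi_i$, which is spread. By (P1) and (P2), its gradient is $\lesssim|w(Y)|$ with high probability. Hence $|\nabla_{\xi'_i}w(Y)|\lesssim\theta|w(Y)|$.

Finally, given all final cells, $Y$ is uniform on their product. Apply (P2) to each partial derivative of $w$. With high probability, its supremum on this product is $\lesssim$ its modulus at $Y$. Every derivative in a kept coordinate is therefore $\lesssim\theta^{2/3}|w(Y)|$ throughout the product. Integrating from $Y$ proves stability, with $w^*=w(Y)$. ∎

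**Lemma A.6 (A short list of polynomials).** *Given at most $\gamma^2\tau B/D$ polynomials on a box of level $\ell\le M-2$, there is a sub-box of level $\ell+1$ on which all are stable. At most $4\gamma\tau$ active tokens are lost.*

*Proof.* Perform a one-step descent, and keep the tokens of depth one that disturb none of the polynomials. In any box, each polynomial has positive order at no more than $D$ pairs. By (9) and Lemma A.2, the expected number of disturbing tokens is at most $2\gamma\tau$. The expected number of tokens of depth zero is at most $\gamma\tau$.

Count the loss as $\tau$ if the event in Lemma A.5 fails. The expected loss is then at most $4\gamma\tau<\tau$, so some outcome has the required properties. ∎

An attention sublayer has too many gaps for Lemma A.6, and it may be impossible to stabilize all of them. It is enough to stabilize the gaps to the largest score. Call a query index $t$ a *row*, and let $S_t$ be the set of keys allowed by its head and mask.

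**Lemma A.7 (An attention system).** *Given an attention system on a box of level $\ell\le M-4$, there is a sub-box of level $\ell+3$ with the following property. Each row $t$ has a key $s^*\in S_t$ such that all gaps*
$$Q_t^\top(K_{s^*}-K_s),\qquad s\in S_t,$$
*are nonnegative and stable. At most $14\gamma\tau$ active tokens are lost.*

*Proof.* Perform a two-step descent. Independently, put each key into a set $R$ with probability $\pi_1=\gamma^3/(16PdD)$. By Markov's inequality, $R$ satisfies the size condition of Lemma A.4 with probability at least $1-\gamma$.

*Step 1: references and rivals.* At a given input, the *reference* of row $t$ is the key of $R\cap S_t$ with the largest score. Ties are broken by index. A *rival* is a key of $S_t$ with a strictly larger score than the reference. If $R\cap S_t$ is empty, there is no reference and every key of $S_t$ is a rival.

Let $X_t$ be the number of rivals at $Y$. If $X_t\ge j$, then $R$ misses the $j$ highest keys of the row. Since $R$ is independent of $Y$, this has probability at most $(1-\pi_1)^j$. Hence
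$$\mathbb EX_t\le1/\pi_1,\qquad\mathbb EX_t^2\le2/\pi_1^2.\tag{10}$$

*Step 2: simple roots.* Consider a token $i$ of depth two and its vertical line through $Y$. In the coordinates of $\mathcal B_{0,i}$, consider the disc $|\psi_{i,c_{0,i}}|\le\delta$. Call $i$ *regular* if the following hold for the gaps that are nonzero on this line:

- every gap has at most one root in the disc, counted with multiplicity;
- every gap with both keys in $R$ has no root in the disc.

By Lemma A.4, (9) with $j=0$, and Lemma A.2, the expected number of irregular tokens is at most $4\gamma\tau$. This includes the event that $R$ is too large.

*Step 3: gaps to the reference.* Suppose that a regular token $i$ disturbs
$$w=Q_t^\top(K_s-K_{s_0}),$$
where $s\in S_t$ and $s_0$ is the reference at $Y$. Use the coordinate $\zeta_i$ of $\mathcal B_{1,i}$. The disc of Step 2 is now $|\zeta_i|\le\delta/\alpha$.

The disturbing root is the only root of $w$ in this disc. It is therefore real and simple, and it lies in $[-3/4,3/4]$. So $w>0$ on at least one eighth of the segment $\zeta_i\in[-1,1]$. By regularity, $s_0$ is the reference along the entire segment. Thus, on at least one eighth of the segment, $s_0$ is the reference and $s$ is a rival.

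Fix $R$. For a box $\mathcal B$, let $p_{\mathcal B}(t,s,s_0)$ be the probability, at a uniform point of $\mathcal B$, that $s_0$ is the reference of $t$ and $s$ is a rival. Given $\mathcal B_{1,i}$ and $c_{1,i}$, the vertical line is spread. By Markov's inequality, the event just considered has conditional probability at most $16p_{\mathcal B_{1,i}}(t,s,s_0)$.

By Lemma A.2, outside an event of negligible probability, a disturbance also requires $w$ to have positive order at $(i,c_{1,i})$. Apply (9) with $j=1$ and
$$F(\mathcal B,i,c)=16\sum p_{\mathcal B}(t,s,s_0),$$
where the sum is over the triples whose gap has positive order at $(i,c)$ in $\mathcal B$.

By Lemma A.3, each triple contributes to at most $D$ pairs. Also, $Y$ is uniform in $\mathcal B_1$ given that box, so
$$\mathbb E\sum_{t,s,s_0}p_{\mathcal B_1}(t,s,s_0)\le\mathbb E\sum_tX_t\le P\tau/\pi_1.$$
The expected number of regular tokens that disturb a gap to a reference is therefore at most
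$$\frac{16DP\tau}{\gamma B\pi_1}+\gamma\tau\le2\gamma\tau.$$

*Step 4: choosing the box.* Keep the regular tokens of depth two that disturb no gap to a reference. Count the loss as $\tau$ if Lemma A.5 fails for the family of all gaps, or if
$$\sum_tX_t^2>\frac{2P\tau}{\gamma\pi_1^2}.$$
Each of these events has probability at most $\gamma$, the second by (10). Including the tokens of depth below two, the expected loss is at most $10\gamma\tau<\tau$. Fix an outcome with at most this loss.

All gaps to the references are now stable, so the sets of rivals are constant on the box. The number of gaps between two rivals of the same row is at most $2P\tau/(\gamma\pi_1^2)\le\gamma^2\tau B/D$. Lemma A.6 makes these stable too, at the cost of one more level and $4\gamma\tau$ tokens.

In each row, let $s^*$ be a highest rival, or the reference if there are no rivals. Its gap to any rival is nonnegative and stable. Its gap to any other key is the sum of two nonnegative stable gaps through the reference. ∎

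### A.6 Proof of Theorem 4.2

Let $\hat{\boldsymbol H}\in\mathcal H(L,P,d,\lambda^A)$. Fix the keys and values from Lemma A.1. Freeze the first $N$ queries at $(0,0,1)$, and make all other tokens active at level zero.

In this proof, the exponents in $\lambda^{O(1)}$ depend only on $L$, $A$ and $\varphi$. All states of the network are bounded by $\lambda^{O(1)}$. On a ball of such a radius, each sublayer has Lipschitz constant $\lambda^{O(1)}$. Let $E$ be an integer to be chosen, and put $D=2(2E)^L$.

**Polynomial approximation of the state.** We claim that after $j$ sublayers there is a box with the following properties:

- its level is at most $3j$;
- it has at least $(1-\gamma-14j\gamma)\tau$ active tokens;
- on it, the state is within $\lambda^{O(1)}\theta^{E/4}$ of a polynomial map of degree at most $(2E)^j$.

The exponent $O(1)$ will not depend on $E$. We can therefore choose $E=E(L,A,\varphi)$ so that all these errors, and the resulting output error, are at most $1/\lambda$. This fixes $D$.

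The claim holds for $j=0$ because the initial state is affine. For the inductive step, feed the approximating polynomial map into the next sublayer. Product units are already polynomials. We treat the other units as follows.

*Feed-forward and normalization units.* Use Lemma A.6 to stabilize the polynomials $U(h)$ or $\epsilon+|U(h)|^2$, respectively. Write each as $w^*(1+e)$, where $e$ is a polynomial with $|e|\le\theta^{1/2}$ on the box. Take $e=0$ if $w^*=0$. The unit is a holomorphic function of $e$ on $|e|<1/2$, bounded by $\lambda^{O(1)}$.

*Attention units.* Use Lemma A.7. In a given row, write the gaps from $s^*$ as $w_s^*(1+e_s)$ in the same way. Here $w_s^*\ge0$ and $w_{s^*}^*=0$. The attention weights are
$$\frac{\exp(-w_s^*(1+e_s))}{\sum_{s'}\exp(-w_{s'}^*(1+e_{s'}))}.$$
For complex $|e_s|\le1/(4\tau)$, we have
$$\big|\exp(-w_s^*(1+e_s))-\exp(-w_s^*)\big|\le|e_s|\,w_s^*\exp(-w_s^*/2)\le|e_s|.$$
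The denominator therefore has modulus at least $3/4$. The weights are holomorphic and bounded by $2$ on this polydisc.

In each case, replace the unit by its Taylor polynomial of total degree less than $E$ in the variables $e$. Cauchy's estimate along rays bounds the error by
$$\lambda^{O(1)}(4\tau\theta^{1/2})^E\le\lambda^{O(1)}\theta^{E/4}.$$
The polynomials $e$ have degree at most $2(2E)^j$. Substitution into (2) gives degree at most $(2E)^{j+1}$. The earlier error is multiplied by at most $\lambda^{O(1)}$. This proves the claim.

**The last digit.** Pass to arbitrary children until the box has level $M-1$. At least $(1-15L\gamma)\tau=(1-\varepsilon/2)\tau$ tokens are active. Each output $\hat H_t$ is within $1/\lambda$ of a polynomial $p_t$ of degree at most $D$.

For every active token $t$, independently choose a uniform digit $c_t$. Set $\xi_t=0$ and $\zeta_t=g_{c_t}(u_t^*)$. By Lemma A.1, the target at $t$ is within $1/\lambda$ of a sign that alternates as $c_t$ increases.

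Condition on the digits of the other tokens. Then $p_t$ is a univariate polynomial in $\zeta_t$. Clipping it to $[-1,1]$ does not increase its distance to either sign, and leaves total variation at most $2D$.

Group the $B$ digits into consecutive pairs. If the clipped values on a pair are $a$ and $a'$, the two errors sum to at least $2-|a-a'|$. The errors over all digits therefore sum to at least $B-2D$. It follows that
$$\mathbb E\,|H_t^{m,\lambda}-\hat H_t|\ge1-\frac{2D}B-\frac2\lambda\ge1-\frac\varepsilon2.$$
Summing over the active tokens, we find an input with
$$\frac1\tau\sum_{t\ \mathrm{active}}|H_t^{m,\lambda}(\boldsymbol x)-\hat H_t(\boldsymbol x)|\ge(1-\varepsilon/2)^2\ge1-\varepsilon.\tag{11}$$
This proves the theorem. ∎

### A.7 The remaining statements

**Proof of Proposition 4.1.** The first membership is the definition (1). For the second, use a product sublayer to store all scores $q(b)^\top k(s)$. Then use $\tau$ heads of dimension one. Head $b$ has constant query $\lambda$ and keys $q(b)^\top k(s)$. Output $t$ uses the weights of head $t$ and the values $v(s)$. ∎

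**Proof of Theorem 4.3.** If $\operatorname{rank}W\le r$, factor $W$ through $\mathbb R^r$ and use one head.

Otherwise, there are fixed matrices $U,V$ and a constant $c>0$ with $U^\top WV=cI_{r+1}$. After scaling, we may assume that $U$ and $V$ map $[-1,1]^{r+1}$ into $[-1,1]^m$. Substituting $q=Uq'$ and $k=Vk'$ turns the target into $\boldsymbol H^{r+1,c\lambda}$. This substitution is absorbed into the initial affine map of the network. For large $\tau$, the coefficients remain bounded by $(c\lambda)^{A+1}$.

For each fixed $\varepsilon$, the conditions of Theorem 4.2 hold for all large $\tau$, since $P=\tau^{o(1)}$ and $\log\lambda/\log\tau\to\infty$. So the lower limit of the errors is at least $1$. Taking $W=I_{r+1}$ shows that $\mathcal C^{(r)}\subsetneq\mathcal C^{(r+1)}$. ∎

**Proof of Proposition 5.1.** A linear recurrent or convolutional layer is an affine map of the entire state. It has the form (2) with no units.

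Linear attention takes two product sublayers. The first computes the scores, and the second multiplies them by the values. This increases the state dimension and the number of product units only polynomially in $\Lambda$ and $\tau$, which is absorbed by increasing $A$. ∎

**Proof of Proposition 5.2.** Use the construction above with $L+1$ sublayers, exponent $A+1$ and $\varepsilon=1/4$. Take the target points
$$\Big(\frac{k(p)}{2\sqrt m},\ (-1)^p\sqrt{1-\frac{|k(p)|^2}{4m}}\Big),\qquad p\le N.$$
To a query $q=(u,\eta,1)$, associate the source point $(q/|q|,0)$. One normalization sublayer computes this point.

If $q$ is as in Lemma A.1, its nearest target is point $p$. The margin in inner product is at least $\lambda^{-1/2}/(2m)\ge\lambda^{-2/3}$. The last coordinate of that target is within $1-\sqrt3/2$ of $(-1)^p$.

Prepend the normalization sublayer to the given network, supply the fixed target points as constants, and read the last output coordinate. The result lies in $\mathcal H(L+1,P,m-1,\lambda^{A+1})$. By (11), the total error of the given network on the active positions is, for some input, at least
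$$\Big(\frac34-\Big(1-\frac{\sqrt3}2\Big)-\frac1\lambda\Big)\tau\ge\frac\tau2.\qquad∎$$
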